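# A short proof of Schuster's criterion for the uniform convergence of kernel density estimates

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Suppose that $X_1,X_2,\dots$ are independent observations from an arbitrary distribution function $F$ on the real line. Given a probability density $k$ and positive constants $a_n\to0$, the kernel estimate of Rosenblatt [10] is

$$f_n(x)=\frac1{na_n}\sum_{i=1}^n k\Big(\frac{x-X_i}{a_n}\Big).$$

Schuster [11, Theorem 3.11] proved that $f_n$ tends uniformly to a function $g$ with probability one exactly when $g$ is uniformly continuous and $F'=g$ everywhere. He assumed that $k$ is continuous, has bounded variation and satisfies three tail conditions, and that

$$\sum_n\exp(-cna_n^2)<\infty\quad\text{for every }c>0.\tag{1}$$

For sufficiency he cited Nadaraya [7], whose method is to integrate by parts and apply an exponential bound for the supremum of the empirical process, such as that of Dvoretzky, Kiefer and Wolfowitz [5]. His proof of necessity takes ten lemmas. It uses the same bound, the Lebesgue decomposition of $F$, and the differentiation theory of monotone functions.

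We prove both implications without any of these tools. We assume only that $k$ is a probability density of bounded variation and that

$$a_n\to0,\qquad na_n/\log n\to\infty.\tag{2}$$

This contains Schuster's theorem, because (1) forces $na_n^2\to\infty$, so that $na_n\ge\sqrt n$ for large $n$.

For sufficiency we cut the line into intervals of equal probability. If each interval receives nearly its share of the sample, upper and lower sums show that $f_n(x)$ is close to $Ef_n(x)$ for all $x$ at once. The only probability to be estimated is a binomial tail, and the tails of $k$ and $F$ need no separate treatment. For necessity we integrate $f_n$ against a test function and apply the strong law of large numbers. When $k$ is continuous, as in [11], this half needs no exponential bound at all.

The sufficiency of (2) for uniformly continuous densities and suitable kernels is due to Bertrand-Retali [1], Silverman [13], and Devroye and Wagner [4]. Empirical process methods give rates of convergence [6], which we do not seek; see also the survey [14]. Portier [9] has recently obtained relative deviation bounds for piecewise monotone kernels, using symmetrization and shatter coefficients.

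The contribution here is the short proof, and its ingredients are classical. Upper and lower approximation over a quantile partition is the bracketing idea of the usual proof of the Glivenko–Cantelli theorem (compare Blum [2]). Lemma 2.1 is a form of Chernoff's bound [3], the bias is treated as in Parzen [8], and Lemma 3.1 rests on the familiar weak convergence of smoothed empirical measures. Schuster returned to his theorem in a two-page note [12], of which we have seen only the opening. We claim no priority for Lemma 3.1 or for weakening the conditions on $k$.

**2. Uniform convergence of $f_n-Ef_n$.** From now on $k$ is a probability density with finite total variation $V$, and (2) holds. We write $\|h\|=\sup_x|h(x)|$.

**Lemma 2.1.** *If $N$ is binomial with parameters $n$ and $p$, and $0<\epsilon<1$, then*

$$P\{|N-np|>\epsilon np\}\le2\exp(-\epsilon^2np/4).$$

**Proof.** For $|t|\le1$,

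$$Ee^{t(N-np)}=e^{-tnp}\{1+p(e^t-1)\}^n\le\exp\{np(e^t-1-t)\}\le\exp(npt^2).$$

Apply Markov's inequality with $t=\epsilon/2$ and with $t=-\epsilon/2$. ∎

**Lemma 2.2.** *If $F$ has a density bounded by a constant $M$, then $\|f_n-Ef_n\|\to0$ with probability one.*

**Proof.** Fix $0<\epsilon<1$ and put $m=m_n=\lceil1/(\epsilon a_n)\rceil$. Since $F$ is continuous, the line can be partitioned into intervals $I_1,\dots,I_m$, each of probability $1/m$. Let $N_j$ count those of $X_1,\dots,X_n$ that lie in $I_j$. By Lemma 2.1, the event

$$\frac{1-\epsilon}m\le\frac{N_j}n\le\frac{1+\epsilon}m\qquad\text{for all }j=1,\dots,m\tag{3}$$

fails with probability at most $2m\exp\{-\epsilon^2n/(4m)\}$. By (2) we have $m=o(n/\log n)$, so this bound is at most $n^{-2}$ for large $n$. By the Borel–Cantelli lemma, with probability one (3) holds for all large $n$.

Suppose that (3) holds, and let $x$ be any real number. Let $l_j$ and $u_j$ be the infimum and supremum on $I_j$ of the nonnegative function $y\mapsto a_n^{-1}k((x-y)/a_n)$. Put $L=m^{-1}\sum l_j$ and $U=m^{-1}\sum u_j$. Then

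$$L\le Ef_n(x)\le U,\qquad(1-\epsilon)L\le f_n(x)\le(1+\epsilon)U.$$

The oscillations of a function over disjoint intervals add up to at most its total variation, so

$$U-L\le V/(ma_n)\le\epsilon V.$$

Also $L\le Ef_n(x)\le M$, and hence $U\le M+V$. Therefore

$$|f_n(x)-Ef_n(x)|\le U-L+\epsilon U\le\epsilon(M+2V).$$

Neither the event (3) nor this bound depends on $x$. Taking $\epsilon=1/2,1/3,\dots$ proves the lemma. ∎

**3. A characterization of the uniform convergence of $f_n$.** We keep the assumptions on $k$ and $a_n$, and let $F$ be arbitrary. For a bounded, uniformly continuous function $\varphi$, dominated convergence gives

$$\delta_n(\varphi):=\int\|\varphi(\cdot+a_nu)-\varphi\|\,k(u)\,du\longrightarrow0.\tag{4}$$

This fact serves in both directions of the theorem.

**Lemma 3.1.** *If $g$ is a function such that $\|f_n-g\|\to0$ with probability one, then $g$ is a bounded density of $F$.*

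**Proof.** Each $f_n$ is bounded, nonnegative and Borel measurable, so the uniform limit $g$ has these properties too. Fix a continuous $\varphi$ with compact support. A change of variables gives

$$\int\varphi(x)f_n(x)\,dx=\frac1n\sum_{i=1}^n\int\varphi(X_i+a_nu)\,k(u)\,du.$$

With probability one the left side tends to $\int\varphi g\,dx$. The right side is within $\delta_n(\varphi)$ of $n^{-1}\sum\varphi(X_i)$, so by (4) and the strong law it tends to $\int\varphi\,dF$ with probability one. Thus the two nonrandom numbers $\int\varphi g\,dx$ and $\int\varphi\,dF$ are equal. Since $\varphi$ was arbitrary, the measures $g\,dx$ and $dF$ coincide. ∎

**Theorem 3.2.** *Let $k$ be a probability density of bounded variation, and let the positive numbers $a_n$ satisfy $a_n\to0$ and $na_n/\log n\to\infty$. For any distribution function $F$ and any real function $g$, we have*

$$\lim_{n\to\infty}\sup_x|f_n(x)-g(x)|=0\quad\text{with probability one}$$

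*if and only if $g$ is uniformly continuous and $F'(x)=g(x)$ for every $x$.*

**Proof.** *Sufficiency.* As the continuous derivative of $F$, the function $g$ is a density of $F$. It is bounded: by uniform continuity there is an $h>0$ such that $1\ge\int_x^{x+h}g(y)\,dy\ge h(g(x)-1)$ for all $x$. Since $Ef_n(x)=\int g(x-a_nu)k(u)\,du$, we have

$$\|f_n-g\|\le\|f_n-Ef_n\|+\delta_n(g).$$

The right side tends to zero with probability one, by Lemma 2.2 and (4).

*Necessity.* By Lemma 3.1, $F(x)=\int_{-\infty}^xg(y)\,dy$. It is enough to show that $g$ is a uniform limit of uniformly continuous functions. Then $g$ is uniformly continuous, and $F'=g$ everywhere by the fundamental theorem of calculus.

If $k$ is continuous, it is uniformly continuous, since bounded variation gives it finite limits at $\pm\infty$. The functions $f_n$ themselves then serve, along any sample sequence for which $\|f_n-g\|\to0$. This completes the proof under the hypotheses of [11].

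If $k$ is not continuous, we use the functions $Ef_n$. They converge uniformly to $g$ by Lemma 2.2, which applies because $g$ is a bounded density of $F$. Each is uniformly continuous, because

$$\|Ef_n(\cdot+t)-Ef_n\|\le\|g\|\int|k(u+t/a_n)-k(u)|\,du\longrightarrow0\qquad(t\to0)$$

by the continuity of translation in $L^1$. ∎
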